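# Equivariant Plug-and-Play without an Error Floor: Optimal Denoiser Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant Plug-and-Play (EPnP) restores an image by applying a denoiser to randomly transformed iterates. Its convergence guarantee, due to Renaud, Guez, Leclaire and Papadakis, leaves an error floor and requires a large regularization parameter. It also relies on a variance condition which, as we show, excludes random flips and rotations. We determine the exact range of parameters in which that guarantee holds. We then show that a relaxed, variance-reduced version of EPnP reaches any accuracy $\epsilon$ on the gradient of the same objective, for every regularization parameter and without the variance condition. It uses $O(\epsilon^{-3})$ denoiser calls under the original assumptions, $O(n+\sqrt n\,\epsilon^{-2})$ calls for $n$ transformations, and $O(\epsilon^{-4})$ calls in general. We prove that all three rates are optimal in high dimension. The lower bounds hold for Gaussian noising and for pixel translations, against all randomized algorithms that may evaluate the denoiser at any point.

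## 1 Introduction

In an imaging inverse problem, one estimates an image $x\in\mathbb R^d$ from indirect and noisy measurements. A common approach minimizes $f+\lambda g$, where $f$ measures the fit to the data, $g$ is a regularizer and $\lambda>0$. Plug-and-Play (PnP) methods [2] leave $g$ implicit and use a denoiser in place of its proximal operator.

***Equivariant Plug-and-Play.*** To exploit the symmetries of images, Terris et al. [3] conjugate the denoiser by a random transformation at each iteration. Renaud, Guez, Leclaire and Papadakis [1] interpret this scheme, EPnP, as a perturbed proximal gradient descent on $F=f+\lambda\tilde g$, where $\tilde g$ is the regularizer of the averaged denoiser. Their main result for EPnP [1, Proposition 7] states that, if $\nabla f$ is $L_f$-Lipschitz and $\lambda\ge 3L_f$, then
$$
\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla F(x_k-\zeta_k)\|^2\le D_1\frac{F(x_0)-\inf F}{N}+D_2\,\mu^2. \tag{1}
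$$
Here $\zeta_k$ is the sampling error and $\mu^2$ bounds the variance of the transformation uniformly in space. The bound does not tend to zero, and it concerns points $x_k-\zeta_k$ that the algorithm does not compute.

***Convergence with proximal denoisers.*** A gradient-step denoiser with a contractive residual is a proximal operator [4, 5]. Hurault et al. [5] use this to analyze deterministic PnP, and they enlarge the range of $\lambda$ by relaxation. Xu, Li and Tang [6] study EPnP under prior mismatch, with an exactly averaged denoiser and $\lambda>L_f$. Hurault [7] proves asymptotic stationarity for PnP with injected Gaussian noise when $\lambda>L_f$ and the noise vanishes. The target is then the regularizer of the original denoiser rather than $\tilde g$. These works do not determine how many denoiser calls are needed to make $\nabla F$ small.

***Variance reduction.*** Our algorithm uses the recursive estimator of SARAH [8] and SPIDER [9], and its analysis follows the descent argument of PAGE [10]. For ordinary stochastic gradients, the exponents that we obtain appear in [9, 10, 11]. Here only the proximal operator of $\tilde g$ can be sampled, and not its gradient.

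***Lower bounds.*** Chain constructions give the lower bound $\epsilon^{-2}$ for exact gradients [12]. Under mean-square smoothness they give $\epsilon^{-3}$ for bounded variance [13] and $\epsilon^{-4}$ for growing variance [14]. Peng, Tang and Jia [15] obtain $\sqrt n\,\epsilon^{-2}$ for sums of $n$ individually smooth functions.

These proofs design the components or the noise freely. In EPnP, all components are copies of one function, the law of the transformation is prescribed, and the denoiser can be evaluated exactly anywhere. The earlier bounds therefore do not apply. We borrow from [15] the saturated blocks and the idea of hiding each direction weakly in every sample. We also use the Gaussian conditioning argument from matrix–vector lower bounds [16, 17]. Our new ingredients are an encoding of the hidden directions as traces of quadratic forms, and a chain whose stages all share one noisy block.

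***Contributions and outline.*** Section 2 sets up the problem. In Section 3, we show that a bound of the form (1) holds exactly when $\lambda>\frac{1+L_h}{2+L_h}L_f$, where $L_h<1$ is the Lipschitz constant of the denoising residual. Section 4 removes the floor, the condition on $\lambda$ and the variance condition, with a guarantee at the computed iterates (Theorem 1). Section 5 proves matching lower bounds (Theorem 2), which are the main technical contribution.

For fixed $\lambda,L_f,L_h$, initial gap $\Delta$, small $\epsilon$ and unrestricted dimension, the results are as follows.

| Transformations | Guarantee of [1] | Our bound on $\mathbb E\lVert\nabla F\rVert^2$ | Optimal number of calls |
|---|---|---|---|
| Variance at most $\mu^2$ | $O(1/N+\mu^2)$ | $O(N^{-2/3})$ | $\Theta(\mu\Delta\epsilon^{-3})$ |
| $n$ isometries | not covered | $O(\sqrt n/N)$ | $\Theta(\sqrt n\,\Delta\epsilon^{-2})$ |
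| Arbitrary isometries | not covered | $O(N^{-1/2})$ | $\Theta(\Delta^2\epsilon^{-4})$ |

## 2 Background

The noise level of the denoiser is fixed and omitted from the notation. Matrix norms are operator norms.

**Assumption 1.** The denoiser is $D=I-\nabla h$, where $h$ is $\mathcal C^2$ and $\nabla h$ is $L_h$-Lipschitz with $0<L_h<1$.

**Assumption 2.** The random transformation $G\sim\pi$ is $G(x)=Ax+b$, with $A$ orthogonal, $\mathbb E\|b\|^2<\infty$ and $\mathbb E[A^Tb]=0$.

One call to the denoiser gives
$$
R_G(y)=A^T\big(G(y)-D(G(y))\big)=\nabla(h\circ G)(y),
$$
and $R_G$ is $L_h$-Lipschitz. By dominated convergence, $\tilde h=\mathbb E[h\circ G]$ is $\mathcal C^2$ and $\nabla\tilde h=\mathbb E R_G$. The equivariant denoiser, its regularizer and the objective are
$$
\tilde D=\mathbb E[A^TD\circ G]=I-\nabla\tilde h,\qquad
\tilde g(x)=\max_z\Big\{\tilde h(z)-\tfrac12\|z-x\|^2\Big\},\qquad F=f+\lambda\tilde g .
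$$
We write $V(y)=\mathbb E\|R_G(y)-\nabla\tilde h(y)\|^2$, which is finite for every $y$.

**Assumption 3.** The gradient $\nabla f$ is $L_f$-Lipschitz, and $F(x_0)-\inf F\le\Delta<\infty$.

**Lemma 1.** *Under Assumptions 1–3, the following hold.*

*(i) The map $\tilde D=\mathsf{Prox}_{\tilde g}$ is a bijection, $\nabla\tilde g=\tilde D^{-1}-I=\nabla\tilde h\circ\tilde D^{-1}$, and*
$$
-\frac{L_h}{1+L_h}I\preceq\nabla^2\tilde g\preceq\frac{L_h}{1-L_h}I,\qquad
\tilde h\le\tilde g\le\tilde h+\frac{\|\nabla\tilde h\|^2}{2(1-L_h)}.
$$

*(ii) The map $\mathcal R(x)=\nabla f(x)+\lambda\nabla\tilde h\big(x-\frac1\lambda\nabla f(x)\big)$ satisfies*
$$
\|\mathcal R(x)-\nabla F(x)\|\le L_h\|\nabla F(x)\| .
$$

Lemma 1 is proved in Appendix A.1. Part (i) is essentially [5, Proposition 5]. Part (ii) says that the averaged PnP step approximates a gradient step on $F$ with relative error $L_h$, whatever the value of $\lambda$.

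The analysis in [1] uses Assumptions 1–3 and one further condition.

**Assumption 4.** For all $x\in\mathbb R^d$, $\mathbb E\|G(x)-\mathbb EG(x)\|^2\le\mu^2$.

**Remark 1.** Assumption 4 forces $A$ to be almost surely constant. Indeed, apply it at $tx$, divide by $t^2$ and let $t\to\infty$. This gives $\mathbb E\|(A-\mathbb EA)x\|^2=0$ for all $x$.

The assumption thus covers Gaussian noising $G(x)=x+\sigma Z$, with $Z\sim\mathcal N(0,I_d)$ and $\mu=\sigma\sqrt d$. It excludes random flips, rotations and pixel translations. Since an $L$-Lipschitz map multiplies variance by at most $L^2$, it implies $V(y)\le L_h^2\mu^2$.

## 3 Exact range of validity of EPnP

With independent $G_k\sim\pi$, the EPnP iteration is
$$
y_k=x_k-\tfrac1\lambda\nabla f(x_k),\qquad x_{k+1}=A_k^TD(G_k(y_k)).
$$
The points $u_k=x_k-\zeta_k$ in (1) are $u_0=x_0$ and $u_{k+1}=\tilde D(y_k)$. Set
$$
\vartheta=\frac{2+L_h}{1+L_h}-\frac{L_f}{\lambda}.
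$$

**Proposition 1.** *Fix $\lambda,L_f,\mu>0$ and $L_h\in(0,1)$.*

*(i) If $\vartheta>0$, then under Assumptions 1–4,*
$$
\frac1N\sum_{k=1}^N\mathbb E\|\nabla F(u_k)\|^2\le\frac{72\lambda\Delta}{\vartheta N}+\frac{720\lambda^2(1+L_h)^2\mu^2}{\vartheta^2}.
$$

*(ii) If $\vartheta\le0$, some instance satisfying Assumptions 1–4 has $\mathbb E\|\nabla F(u_k)\|^2\to\infty$.*

*(iii) Some instance satisfying Assumptions 1–4 has $\mathbb E\|\nabla F(u_k)\|^2\ge\lambda^2L_h^2(1-L_h)^2\mu^2$ for all $k\ge2$.*

*(iv) Some instance satisfying Assumptions 1–3, in which $G$ is a random flip, has $\mathbb E\|\nabla F(u_k)\|^2\to\infty$.*

Proposition 1 is proved in Appendix A.2. The condition $\vartheta>0$ is the sufficient condition of [5, Corollary 1] for deterministic PnP. It holds in particular when $\lambda\ge\frac23L_f$. Parts (ii)–(iv) show that the remaining limitations of (1) can only be removed by changing the algorithm.

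## 4 Variance-Reduced Equivariant Plug-and-Play (VR-EPnP)

### 4.1 VR-EPnP algorithm

We relax the update and estimate the averaged residual recursively. All samples below are drawn independently from $\pi$.

> **Algorithm 1 (VR-EPnP).** Parameters: $x_0$, $\lambda>0$, $\alpha>0$, and integers $m,N\ge1$.
>
> For $k=0,\dots,N-1$:
> 1. Set $y_k=x_k-\frac1\lambda\nabla f(x_k)$.
> 2. If $m$ divides $k$, set $v_k=\frac1m\sum_{i=1}^mR_{G_{k,i}}(y_k)$.
> 3. Otherwise, set $v_k=v_{k-1}+R_{G_k}(y_k)-R_{G_k}(y_{k-1})$.
> 4. Set $x_{k+1}=(1-\alpha)x_k+\alpha(y_k-v_k)$.
>
> Output $\hat x$ chosen uniformly among $x_0,\dots,x_{N-1}$.

The algorithm makes at most $m+3N$ denoiser calls and stores a fixed number of images. For linear transformations, the choice $m=\alpha=1$ gives EPnP.

We consider three settings, each with a noise level $\nu$.

- **(a)** Assumption 4 holds, and $\nu=L_h\mu$.
- **(b)** The law $\pi$ is supported on $n$ transformations, $m=n$, and step 2 is replaced by the exact average $v_k=\nabla\tilde h(y_k)$. Here $\nu=0$.
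- **(c)** No further condition is placed on $\pi$, $m=N$, and $\nu^2=V(y_0)$.

### 4.2 Convergence analysis of VR-EPnP

Let $e_k=v_k-\nabla\tilde h(y_k)$ and $\bar M=L_h(\lambda+L_f)$. We first control the estimation error by the displacement of the iterates.

**Lemma 2.** *Under Assumptions 1–3, in each of the settings (a)–(c),*
$$
\lambda^2\sum_{k=0}^{N-1}\mathbb E\|e_k\|^2\le\frac{N\lambda^2\nu^2}{m}+(m-1)\bar M^2\sum_{k=0}^{N-1}\mathbb E\|x_{k+1}-x_k\|^2 .
$$

Lemma 2 is proved in Appendix A.3.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\lambda>0$ be arbitrary, and take*
$$
\alpha=\lambda\Big(L_f+\frac{2\bar M\sqrt m}{1-L_h}\Big)^{-1}.
$$
*In each of the settings (a)–(c),*
$$
\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla F(x_k)\|^2\le\frac{2\Delta}{(1-L_h)N}\Big(L_f+\frac{2\bar M\sqrt m}{1-L_h}\Big)+\frac{\lambda^2\nu^2}{(1-L_h)^2m}. \tag{2}
$$
*The right-hand side is $O(N^{-2/3})$ in (a) with $m=\lceil N^{2/3}\rceil$, $O(\sqrt n/N)$ in (b), and $O(N^{-1/2})$ in (c). In (b), moreover, $\nabla F(x_k)\to0$ almost surely.*

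*Proof.* Put $\gamma=\alpha/\lambda$ and $p_k=\mathcal R(x_k)+\lambda e_k$, so that $x_{k+1}=x_k-\gamma p_k$. By Lemma 1(i), $\nabla F$ is Lipschitz with constant $L_F=L_f+\lambda L_h/(1-L_h)$. The descent lemma gives
$$
F(x_{k+1})\le F(x_k)-\frac\gamma2\Big[\|\nabla F(x_k)\|^2+(1-\gamma L_F)\|p_k\|^2-\|p_k-\nabla F(x_k)\|^2\Big].
$$
By Lemma 1(ii) and convexity of the square,
$$
\|p_k-\nabla F(x_k)\|^2\le\big(L_h\|\nabla F(x_k)\|+\lambda\|e_k\|\big)^2\le L_h\|\nabla F(x_k)\|^2+\frac{\lambda^2\|e_k\|^2}{1-L_h}.
$$
We sum over $k<N$, take expectations and apply Lemma 2:
$$
(1-L_h)\sum_{k<N}\mathbb E\|\nabla F(x_k)\|^2+\Big[1-\gamma L_F-\frac{(m-1)\gamma^2\bar M^2}{1-L_h}\Big]\sum_{k<N}\mathbb E\|p_k\|^2\le\frac{2\Delta}\gamma+\frac{N\lambda^2\nu^2}{(1-L_h)m}.
$$
Let $\beta=\gamma\bar M\sqrt m/(1-L_h)$, so that $\gamma L_f+2\beta=1$. The bracket is at least $1-\gamma L_f-\beta-\beta^2\ge0$, which proves (2).

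In (b), the parameters do not depend on $N$. Letting $N\to\infty$ gives $\mathbb E\sum_k\|\nabla F(x_k)\|^2<\infty$, and the last claim follows. ∎

To express (2) as a complexity bound, set
$$
M=\lambda L_h,\qquad T=\frac{M\Delta}{\epsilon^2}.
$$

**Corollary 1.** *Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ with $O(1+L_f\Delta/\epsilon^2+\mathcal N)$ denoiser calls, where*
$$
\mathcal N=\begin{cases}
(M\mu/\epsilon)^2+T\,(1+M\mu/\epsilon)&\text{in (a)},\\
n+T\sqrt n&\text{in (b)},\\
\lambda^2V(y_0)/\epsilon^2+T^2&\text{in (c)}.
\end{cases}
$$
*The implied constant depends only on upper bounds for $L_f/\lambda$ and $1/(1-L_h)$.*

*Proof.* We have $\bar M=M(1+L_f/\lambda)$. In (a), take $m=1+\lfloor2M^2\mu^2/((1-L_h)\epsilon)^2\rfloor$, so that the last term of (2) is at most $\epsilon^2/2$. In each setting, take the least $N$ for which the right-hand side of (2) is at most $\epsilon^2$. ∎

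## 5 Optimality of the number of denoiser calls

### 5.1 Lower bounds

We consider arbitrary measurable randomized algorithms that know $f$, $\pi$, $x_0$ and all parameters. A call returns $h(x)$ and $D(x)$ at any chosen point $x$. We say that an algorithm *fails* if there is an $h$, satisfying Assumptions 1 and 3, for which its output obeys
$$
\mathbb P\big(\|\nabla F(\hat x)\|>2\epsilon\big)\ge\tfrac12 .
$$
Failure implies $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon^2$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $\lambda,L_f,\Delta,\epsilon>0$ and $L_h\in(0,1)$.*

*(i) Gaussian noising. Suppose that $C\le M\mu/\epsilon\le cT$ and $d\ge CT^2$. Let $G(x)=x+\sigma Z$ with $\sigma=\mu/\sqrt d$, and let $f=0$ and $x_0=0$. Every algorithm that makes at most*
$$
c\,T\,\frac{M\mu}{\epsilon}=c\,\frac{\lambda^2L_h^2\,\mu\,\Delta}{\epsilon^3}
$$
*calls fails.*

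*(ii) Pixel translations. Suppose that $T\ge C$. Consider images with $n$ columns and at least $C(T^2+n)$ rows, and let $\pi$ be uniform on the $n$ circular horizontal translations. There are an inpainting term $f$ and a point $x_0$ such that every algorithm that makes at most*
$$
c\,T\min\{\sqrt n,\,T\}
$$
*calls fails, on an instance with $V(y_0)=0$.*

In the range of part (i), $\mathcal N=O(TM\mu/\epsilon)$ in setting (a). Part (ii) matches setting (b) when $n\le T^2$, and setting (c) when $n\ge T^2$. The remaining term in Corollary 1 is $L_f\Delta/\epsilon^2=(L_f/M)T$. The upper and lower bounds therefore agree up to a factor depending only on $L_h$ and $L_f/\lambda$.

In particular, under the assumptions of [1], the optimal dependence on the accuracy is $\epsilon^{-3}$.

### 5.2 A chain with a shared block

Fix a smooth function $\varsigma:[0,\infty)\to[0,3]$ with $\varsigma(r)=r$ on $[0,2]$, with $0\le\varsigma'\le1$, and constant on $[3,\infty)$. In any dimension, let $S(u)=\varsigma(\|u\|)u/\|u\|$ and $S(0)=0$. Then $\|S\|\le3$, and the Jacobian $S'$ is symmetric with $\|S'\|\le1$.

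Fix also a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Set
$$
\bar\chi=\max\chi',\qquad\delta=\frac1{7200\,\bar\chi},\qquad\Lambda=1+16\bar\chi,\qquad\eta(t)=t\,\chi(t+\tfrac14).
$$
The function $\eta$ is nondecreasing, vanishes for $t\le\frac14$, and equals $t$ for $t\ge\frac12$.

For $K\ge1$, the variable is $w=(a,z)$, where $a=(a_0,\dots,a_K)$, $a_j\in\mathbb R^{d_a}$ and $z\in\mathbb R^{d_z}$. Take unit vectors $\omega_0,\dots,\omega_K\in\mathbb R^{d_a}$ and a matrix $\Theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{d_z\times K}$. Define
$$
t_j=\langle\omega_j,S(a_j)\rangle,\qquad q_j=\langle\theta_j,S(z)\rangle,\qquad
\Gamma=S\Big(\big(\chi(t_{j-1})-\chi(t_j)\big)_{1\le j\le K}\Big),
$$
with the conventions $q_0=1$ and $t_{K+1}=0$. For $P\in\mathbb R^{d_z\times K}$, let
$$
U_P(w)=\frac{\|z\|^2}2+\frac{\delta\|a\|^2}2-\sum_{j=0}^K\Big[\delta\big(\chi(q_j)+\chi(t_{j+1})\big)t_j+\Lambda\eta(t_j)\Big]-\langle S(z),P\Gamma\rangle. \tag{3}
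$$

When $P$ is close to $\Theta$, the chain works as follows. Once $t_0,\dots,t_{j-1}$ are large, the last term pulls $z$ towards $\theta_j$. This makes $q_j$ large, which in turn pushes $t_j$ up. The block $z$ is then free for the next stage. We reuse it because Gaussian noising spreads its variance evenly over all coordinates, so $K$ separate blocks would each receive only $\mu^2/K$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that the $K$ singular values of $\Theta$ lie in $[0.9,1.1]$ and that $\|P-\Theta\|\le\frac1{100}$. Then:*

*(i) $\nabla U_P$ is $C_0$-Lipschitz, $U_P\ge-C_0K$, $U_P(0)=0$ and $\|\nabla U_P(0)\|=\delta$;*

*(ii) $\|\nabla U_P(w)\|\ge\delta/4$ whenever $t_K\le\frac12$.*

Lemma 3 is proved in Appendix A.4.

### 5.3 Hiding the chain in a single denoiser

Let $\kappa>0$, $J=\lceil\kappa^2/600\rceil$ and $C_1=256C_0^2/\delta^2$. We add a variable $s\in\mathbb R^p$. For a large absolute constant $C_*$, we assume
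$$
d_z\ge C_*K\log(2KJ),\qquad d_a=\Big\lfloor\frac{d_z}{K+1}\Big\rfloor,\qquad C_*\kappa^2\le p\le2C_1d_z . \tag{4}
$$
In particular, $w$ has dimension $d_w\le2d_z$.

Draw each $\omega_j$ uniformly from $\{\pm d_a^{-1/2}\}^{d_a}$. Draw $\Theta$ and matrices $W_{ij}\in\mathbb R^{p\times p}$, for $1\le i\le d_z$ and $1\le j\le K$, with $\mathcal N(0,1/d_z)$ entries. All draws are independent. Define
$$
B_{ij}=\Theta_{ij}I_p+\kappa W_{ij},\qquad Q(u)_{ij}=u^TB_{ij}u,\qquad\bar Q_{ij}=\frac{\operatorname{tr}B_{ij}}p,\qquad H(w,s)=U_{Q(S(s))}(w).
$$
One evaluation of $H$ sees $\Theta$ through noise of size $\kappa$. Averaging over $s$ replaces $Q$ by a matrix close to $\bar Q$, and hence to $\Theta$.

**Lemma 4.** *There is an absolute constant $C_2\ge1$ such that, with $L_\kappa=C_2(1+\kappa)$, the following event $\mathcal E$ has probability at least $0.9$:*

- *the singular values of $\Theta$ lie in $[0.9,1.1]$, and $\|\bar Q-\Theta\|\le\frac1{200}$;*
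- *$Q\circ S$ is bounded by $L_\kappa$ and is $L_\kappa$-Lipschitz;*
- *$\nabla H$ is $L_\kappa$-Lipschitz.*

**Lemma 5.** *An algorithm that makes fewer than $KJ$ queries to $(H,\nabla H)$ returns a point with $t_K<\frac14$ with probability at least $0.9$.*

Lemmas 4 and 5 are proved in Appendices A.5 and A.6.

### 5.4 Proof of Theorem 2

**Common parameters.** In both parts we choose $\kappa>0$ and a length $r>0$, and we put $\tau=L_h/(6L_\kappa)\le1$. We require
$$
\lambda\tau r=\frac{128\,\epsilon}\delta,\qquad\text{that is,}\qquad Mr=C_3(1+\kappa)\epsilon\quad\text{with }C_3=\frac{768\,C_2}{\delta}. \tag{5}
$$
We then set
$$
K=\Big\lfloor\frac\Delta{3C_0\lambda\tau r^2}\Big\rfloor=\Big\lfloor\frac T{C_4(1+\kappa)}\Big\rfloor,\qquad C_4=\frac{384\,C_0C_3}{\delta}. \tag{6}
$$
Our choices will satisfy $T\ge2C_4(1+\kappa)$. Since $(1+\kappa)^2\le1202\,J$, this gives
$$
KJ\ge\frac{T(1+\kappa)}{2404\,C_4},\qquad K\log(2KJ)\le4T^2,\qquad\kappa\le T. \tag{7}
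$$

A call to the denoisers defined below can be simulated by one query to $(H,\nabla H)$. Consider an algorithm that makes fewer than $KJ$ calls. By Lemmas 4 and 5, with probability at least $0.8$, the event $\mathcal E$ occurs and the output satisfies $t_K(w/r)<\frac14$. Hence, for some fixed realization in $\mathcal E$, this inequality has probability at least $\frac12$ over the randomness of the algorithm.

It therefore suffices to prove, on $\mathcal E$, that the instance is admissible and that
$$
t_K(w/r)\le\tfrac12\quad\Longrightarrow\quad\|\nabla F(x)\|>2\epsilon . \tag{8}
$$
In both parts, $\nabla h$ will be $L_h/2$-Lipschitz. Lemma 1 then yields
$$
\|\mathcal R\|\le2\|\nabla F\|,\qquad\tilde h\le\tilde g\le\tilde h+\|\nabla\tilde h\|^2. \tag{9}
$$

**Part (i).** Take $d_z=\lfloor d/C_1\rfloor$, $p=d-2d_z\ge d/2$ and $r=\sigma\sqrt p\in[\mu/2,\mu]$. Define $\kappa$ by (5). For suitable $c$ and $C$, the hypotheses give $\kappa>0$, $T\ge2C_4(1+\kappa)$, $p\ge100$ and (4). By (7), $KJ$ is at least an absolute constant times $TM\mu/\epsilon$.

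Identify $(w,s)$ with $d_w+p$ coordinates of $x$, the others being unused. Define
$$
H^+(w,s)=H(w,s)+L_\kappa\|s\|^2,\qquad h(x)=\tau r^2H^+(w/r,s/r).
$$
The Hessian of $h$ has norm at most $3\tau L_\kappa=L_h/2$. Moreover, $\tilde h(x)=\tau r^2\bar H(w/r,s/r)$, where
$$
\bar H(w,s)=\mathbb E\,H^+(w+\xi',s+\xi)
$$
and $\xi',\xi$ have independent $\mathcal N(0,1/p)$ coordinates.

We first study $\bar H$ at $s=0$. By rotation invariance, $\mathbb E[S(\xi)S(\xi)^T]=\beta I_p/p$ with $\beta=\mathbb E\|S(\xi)\|^2$, and
$$
0\le1-\beta\le\mathbb E(\|\xi\|^2-4)_+\le\tfrac1{12}\mathbb E(\|\xi\|^2-1)^2=\frac1{6p}.
$$
Thus $P=\mathbb EQ(S(\xi))=\beta\bar Q$ satisfies $\|P-\Theta\|\le\frac1{100}$. Since (3) is affine in $P$,
$$
\bar H(w,0)=\mathbb E\,U_P(w+\xi')+L_\kappa .
$$
We have $\mathbb E\|\xi'\|^2=d_w/p\le4/C_1=(\delta/(8C_0))^2$. Lemma 3(i) therefore gives
$$
\|\nabla_w\bar H(w,0)-\nabla U_P(w)\|\le\delta/8. \tag{10}
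$$

Next, $\bar H$ is even and $L_\kappa$-strongly convex in $s$. It is thus minimized over $s$ at $0$, and
$$
\|\nabla_s\bar H(w,s)\|\ge L_\kappa\|s\|\ge\|\nabla_w\bar H(w,s)-\nabla_w\bar H(w,0)\|.
$$
If $t_K(w)\le\frac12$, this inequality, (10) and Lemma 3(ii) give
$$
\|\nabla\bar H(w,s)\|\ge\tfrac12\|\nabla_w\bar H(w,0)\|\ge\delta/16 .
$$
Since $f=0$, we have $\mathcal R=\lambda\nabla\tilde h$. By (5), $\|\mathcal R(x)\|\ge8\epsilon$ whenever $t_K(w/r)\le\frac12$. Together with (9), this proves (8).

Finally, $\|\nabla\bar H(0)\|\le1$ by (10), and
$$
\bar H(0)-\inf\bar H\le\tfrac{C_0}2\mathbb E\|\xi'\|^2+C_0K\le2C_0K .
$$
By (9) and (6), $F(0)-\inf F\le\lambda\tau r^2(2C_0K+\tau)\le\Delta$, so the instance is admissible.

**Part (ii).** Let $n'$ be the number of rows. Take $p=n$, $d_z=\lfloor(n'-1)/2\rfloor$ and
$$
\kappa=\min\{C_*^{-1/2},(4C_4)^{-1}\}\cdot\min\{\sqrt n,T\}.
$$
Define $r$ by (5). For large $C$, both $T\ge2C_4(1+\kappa)$ and (4) hold. By (7), $KJ$ is at least an absolute constant times $T\min\{\sqrt n,T\}$.

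Let $s$ be the first row of the image. Let the coordinates of $w$ be the sums of the next $d_w$ rows, each divided by $\sqrt n$. These are orthonormal linear coordinates. A horizontal translation fixes $w$ and shifts $s$ cyclically. For a large $\bar r\ge r$, define
$$
h(x)=\tau r^2H(w/r,s/\bar r),\qquad f(x)=\frac{L_f}2\|s-\bar r\,\mathbf e_1\|^2,
$$
where $\mathbf e_j$ denotes the $j$-th basis vector. Let $x_0$ have first pixel $\bar r$ and all other pixels zero.

The Hessian of $h$ has norm at most $\tau L_\kappa\le L_h/2$. Near $w=0$ we have $\Gamma=0$, so $H$ does not depend on $s$ there. Hence $h\circ G=h$ near $y_0=x_0$. It follows that
$$
V(y_0)=0,\qquad\tilde h(x_0)=0,\qquad\|\nabla\tilde h(x_0)\|=\tau r\delta .
$$

Let $P(u)$ be the average of $Q\circ S$ over the $n$ cyclic shifts of $u$. Then
$$
\tilde h(x)=\tau r^2\,U_{P(s/\bar r)}(w/r),\qquad P(\mathbf e_1)=\bar Q .
$$
The map $P$ is bounded by $L_\kappa$ and is $L_\kappa$-Lipschitz. Lemma 3 therefore applies to $P(s/\bar r)$ on the set
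$$
\mathcal U=\big\{x:\ \|s-\bar r\,\mathbf e_1\|\le\bar r/(200L_\kappa)\big\}.
$$
Also, $\tilde h$ is bounded below and $\nabla_s\tilde h$ is bounded, uniformly over $\bar r\ge r$ and over the realizations in $\mathcal E$. The choice of $\bar r$ below is thus independent of the realization.

For large $\bar r$, we have $f+\lambda\tilde h\ge0$ outside $\mathcal U$. On $\mathcal U$, Lemma 3(i) gives $f+\lambda\tilde h\ge-\lambda\tau r^2C_0K$. By (9) and (6),
$$
F(x_0)-\inf F\le\lambda\tau r^2(\tau\delta^2+C_0K)\le\Delta .
$$

To prove (8), suppose that $\|\nabla F(x)\|\le2\epsilon$, so that $\|\mathcal R(x)\|\le4\epsilon$. The $s$-component of $\mathcal R(x)$ shows that
$$
\|\nabla f(x)\|\le4\epsilon+\lambda\sup\|\nabla_s\tilde h\|,
$$
which is bounded independently of $\bar r$. The point $y=x-\frac1\lambda\nabla f(x)$ has the same $w$-component as $x$. Its $s$-component lies within $(L_f^{-1}+\lambda^{-1})\|\nabla f(x)\|$ of $\bar r\,\mathbf e_1$, so $y\in\mathcal U$ for large $\bar r$. If $t_K(w/r)\le\frac12$, Lemma 3(ii) gives
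$$
\|\mathcal R(x)\|\ge\lambda\|\nabla_w\tilde h(y)\|\ge\lambda\tau r\delta/4=32\epsilon,
$$
a contradiction. This proves (8) and the theorem. ∎

**Remark 2.** The proof of part (i) bounds $\nabla\tilde h$ directly. It therefore gives the same lower bound for finding a stationary point of the Gaussian smoothing of a smooth function from exact values and gradients. Stochastic denoising regularization [19] uses a regularizer of this form.

## 6 Conclusion

The guarantee (1) for EPnP holds exactly for $\lambda>\frac{1+L_h}{2+L_h}L_f$. For that algorithm the floor is unavoidable, and random flips can cause divergence in mean square. Relaxation and recursive estimation remove these obstacles without changing the objective. The resulting numbers of denoiser calls, of orders $\epsilon^{-3}$, $\sqrt n\,\epsilon^{-2}$ and $\epsilon^{-4}$, are optimal.

Our lower bounds concern worst-case denoisers in high dimension, and we make no claim about restoration quality with trained networks. We have not determined the optimal constants as $L_h\to1$ or $L_f/\lambda\to\infty$.

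## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

The Hessian of $\phi=\frac12\|\cdot\|^2-\tilde h$ has spectrum in $[1-L_h,1+L_h]$. Hence $\tilde D=\nabla\phi$ is a $\mathcal C^1$ diffeomorphism with inverse $\nabla\phi^*$, where $\phi^*$ is the convex conjugate. By definition, $\tilde g=\phi^*-\frac12\|\cdot\|^2$. This gives the formulas for $\mathsf{Prox}_{\tilde g}$ and $\nabla\tilde g$, and the Hessian bounds.

Taking $z=x$ in the definition of $\tilde g$ gives $\tilde g\ge\tilde h$. The upper bound follows by maximizing the right-hand side of
$$
\tilde h(z)-\tfrac12\|z-x\|^2\le\tilde h(x)+\langle\nabla\tilde h(x),z-x\rangle-\tfrac{1-L_h}2\|z-x\|^2 .
$$

For (ii), let $z=\tilde D^{-1}(x)$ and $y=x-\frac1\lambda\nabla f(x)$. Then
$$
\nabla F(x)=\lambda(z-y),\qquad\mathcal R(x)-\nabla F(x)=\lambda\big(\nabla\tilde h(y)-\nabla\tilde h(z)\big),
$$
and $\nabla\tilde h$ is $L_h$-Lipschitz. ∎

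### A.2 Proof of Proposition 1

Write $\ell=L_f/\lambda$ and $\rho=L_h/(1+L_h)$, so that $\vartheta=2-\rho-\ell$.

**(i)** Here $\ell<2$. Put $v=(1+L_h)\mu$. Since $A$ is constant and $D$ is $(1+L_h)$-Lipschitz, $\mathbb E\|\zeta_k\|^2\le v^2$. Define
$$
r_k=u_{k+1}-u_k,\qquad\xi_k=y_k-\big(u_k-\tfrac1\lambda\nabla f(u_k)\big).
$$
Then $\|\xi_k\|\le3\|\zeta_k\|$. Lemma 1(i) gives
$$
\nabla\tilde g(u_{k+1})+\tfrac1\lambda\nabla f(u_k)=\xi_k-r_k. \tag{11}
$$
The $\rho$-weak convexity of $\tilde g$ and the descent lemma for $f$ yield
$$
\frac{F(u_{k+1})-F(u_k)}\lambda\le\langle\xi_k-r_k,r_k\rangle+\frac{\rho+\ell}2\|r_k\|^2\le-\frac\vartheta4\|r_k\|^2+\frac{\|\xi_k\|^2}\vartheta .
$$
Summing over $k$ gives
$$
\frac1N\sum_{k<N}\mathbb E\|r_k\|^2\le\frac{4\Delta}{\lambda\vartheta N}+\frac{36v^2}{\vartheta^2}.
$$
By (11), $\|\nabla F(u_{k+1})\|^2\le\lambda^2(2\|\xi_k\|^2+18\|r_k\|^2)$. The claim follows because $\vartheta\le2$.

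**(ii)** Take $d=1$, $G(x)=x+\mu Z$, $h(x)=-\frac{L_h}2x^2$ and $f(x)=\frac{L_f}2x^2$. Then $\nabla F(x)=\lambda(\ell-\rho)x$ with $\ell>\rho$, so $F$ is bounded below. The number $a=(1+L_h)(1-\ell)$ satisfies $a\le-1$. We have $u_{k+1}=ax_k$ and $x_{k+1}=ax_k+(1+L_h)\mu Z_k$. Hence $\mathbb Eu_{k+1}^2\ge\mathbb Ex_k^2\ge k\mu^2$.

**(iii)** Take the same $G$, with $f=0$ and $h(x)=\frac{L_h}2x^2$. Then $\nabla F(u_{k+1})=\lambda L_hx_k$ and $x_{k+1}=(1-L_h)(x_k+\mu Z_k)$. Thus $\mathbb Ex_k^2\ge(1-L_h)^2\mu^2$ for $k\ge1$.

**(iv)** Take $d=2$ and $x_0\ne0$. Let $G$ exchange the two pixels with probability $\frac12$ and be the identity otherwise. Set
$$
h(x)=\tfrac{L_h}2\big(x_{(1)}^2-x_{(2)}^2\big),\qquad f(x)=\tfrac{\lambda a}2\|x\|^2,
$$
where $0<a\le\ell$ is small enough that $(1+L_h^2)(1-a)^2>1$. Then $\tilde h=0$, $F=f$ and $u_{k+1}=(1-a)x_k$. At each step, each pixel is multiplied by $(1-a)(1\pm L_h)$ with a uniform sign. Hence $\mathbb E\|x_k\|^2$ grows geometrically. ∎

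### A.3 Proof of Lemma 2

All iterates are square integrable, by induction from the Lipschitz assumptions and $\mathbb E\|b\|^2<\infty$.

If $m$ divides $k<N$, then $\mathbb E\|e_k\|^2\le\nu^2/m$. In (a) this follows from Remark 1, in (b) we have $e_k=0$, and in (c) the only such index is $k=0$.

For any other $k$, condition on the past. Then $e_k-e_{k-1}$ is the centered version of $R_{G_k}(y_k)-R_{G_k}(y_{k-1})$. The norm of the latter is at most $L_h(1+L_f/\lambda)\|x_k-x_{k-1}\|$, so
$$
\lambda^2\mathbb E\|e_k\|^2\le\lambda^2\mathbb E\|e_{k-1}\|^2+\bar M^2\,\mathbb E\|x_k-x_{k-1}\|^2 .
$$
Iterate this inequality back to the last multiple of $m$ and sum over $k<N$. Each displacement appears at most $m-1$ times. ∎

### A.4 Proof of Lemma 3

We start with two preliminary facts.

**Fact 1.** *The maps $u\mapsto S(u)$ and $a\mapsto\Gamma$, and their first two derivatives, are bounded by absolute constants.*

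The quantity $S''(u)[v,v']$ can be computed in the span of $u,v,v'$, which $S$ preserves. The finite bound in dimension three therefore holds in every dimension.

Each coordinate of $a\mapsto(\chi(t_j))_j$ depends only on its own block. This map has bounded first derivative. Its second derivative is bounded as well, because $\sum_j\|v_j\|^2\|v_j'\|^2\le\|v\|^2\|v'\|^2$. We obtain $\Gamma$ by composing it with a linear map of norm at most $2$, and then with $S$.

**Fact 2.** *If $\|\omega\|=1$, $\beta\ge1$ and $\langle\omega,S(u)\rangle\le\frac34$, then $\|u-\beta S'(u)\omega\|\ge\frac14$.*

If $\|u\|\le2$, the inner product of this vector with $\omega$ is at most $\frac34-1$. Otherwise, let $r=\|u\|$ and $\varphi=\langle\omega,u\rangle/r$. Since $\varsigma(r)\ge2$, we have $\varphi\le\frac38$.

- If $\beta\le r$, the radial component $r-\beta\varsigma'(r)\varphi$ is at least $5r/8>1$.
- If $\varphi\le0$, the radial component is at least $r$.
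- If $\beta>r$ and $\varphi>0$, the tangential component has norm $\beta\frac{\varsigma(r)}r\sqrt{1-\varphi^2}>1$.

**Proof of (i).** Near $0$, we have $U_P=\frac12\|z\|^2+\frac\delta2\|a\|^2-\delta t_0$. This gives the value and the gradient at $0$. Since $|t_j|\le3$, for any $P$ we have
$$
U_P\ge-(K+1)(6\delta+3\Lambda)-9\|P\| .
$$

Let $\Sigma(t,q)$ be the sum over $j$ in (3), with $q=(q_1,\dots,q_K)$. For $\|t\|_\infty\le3$, its partial derivatives in the $t_j$ are bounded. Its Hessian has bounded entries and at most four nonzero entries per row, so its operator norm is bounded. Moreover, $\chi'(u)\le2\bar\chi|u|$, $\|\Theta\|\le2$ and $\|q\|\le6$. Therefore
$$
\|\Theta\nabla_q\Sigma\|\le2\cdot3\delta\cdot2\bar\chi\cdot6=\tfrac1{100}. \tag{12}
$$

The map $w\mapsto(t,q)$ is $2$-Lipschitz. Besides the term involving $\nabla^2\Sigma$, the chain rule produces two terms. The first is $\sum_j\partial_{t_j}\Sigma\,\nabla^2t_j$, which is block diagonal with bounded blocks. The second is $\langle\Theta\nabla_q\Sigma,S''(z)\rangle$, which is bounded by (12). Hence the Hessian of $U_0$, the function (3) with $P=0$, is bounded by an absolute constant. Fact 1 and $\|P\|\le2$ give the same conclusion for the last term of (3).

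**Proof of (ii).** Suppose that $t_K\le\frac12$ and $\|\nabla U_P(w)\|<\delta/4$. We have
$$
\nabla_{a_j}U_P=\delta\big(a_j-\beta_jS'(a_j)\omega_j\big),\qquad
\delta\beta_j=\delta\chi(q_j)+\delta\chi(t_{j+1})+\Lambda\eta'(t_j)+\chi'(t_j)\,c_j .
$$
Here $c_j$ collects the term $\delta t_{j-1}$, when $j\ge1$, and the derivative through $\Gamma$. Thus $|c_j|\le3\delta+3\sqrt2\,\|P\|\le16$. Fact 2 shows that
$$
\beta_j\ge1\quad\Longrightarrow\quad t_j>\tfrac34. \tag{13}
$$

If $t_j\in[\frac12,\frac34]$, then $\delta\beta_j\ge\Lambda-16\bar\chi=1$, which contradicts (13). Hence, for all $j$,
$$
\chi(t_j)\in\{0,1\},\qquad\chi'(t_j)=0,\qquad\beta_j\ge\chi(q_j)+\chi(t_{j+1}).
$$
By (13) and $q_0=1$, we get $\chi(t_0)=1$. Again by (13), $\chi(t_{j+1})=1$ implies $\chi(t_j)=1$. Since $\chi(t_K)=0$, there is an index $j\in\{1,\dots,K\}$ such that $\chi(t_l)=1$ exactly when $l<j$.

For this index, $\Gamma=\mathbf e_j$ and
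$$
\nabla_zU_P=z-S'(z)(\theta_j+e),\qquad e=(P-\Theta)\mathbf e_j+\Theta\nabla_q\Sigma .
$$
By (12), $\|e\|\le0.02$. Hence $\|z\|\le1.12+\delta/4<2$, so $S(z)=z$ and $S'(z)=I$. It follows that $\|z-\theta_j\|\le0.03$, and
$$
q_j\ge\|\theta_j\|\big(\|\theta_j\|-0.03\big)\ge0.9\cdot0.87>\tfrac34 .
$$
Then $\beta_j\ge1$, and (13) contradicts $\chi(t_j)=0$. ∎

### A.5 Proof of Lemma 4

We use the following bound [18, Theorem II.13]. For a $k\times l$ standard Gaussian matrix with $k\ge l$, all singular values lie within $\sqrt l+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$.

Both $\Theta$ and $\frac{\sqrt p}\kappa(\bar Q-\Theta)$ have independent $\mathcal N(0,1/d_z)$ entries. Taking $u=4$ and $C_*$ large in (4) proves the first item, with failure probability below $0.01$.

Consider next the four-linear form
$$
\mathcal W(\xi,\gamma,u,u')=\sum_{i,j}\xi_i\gamma_j\,u^TW_{ij}u'.
$$
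At fixed unit vectors, its value has law $\mathcal N(0,1/d_z)$. Take a $\frac18$-net of each of the four unit spheres. Their product can be chosen with at most $17^k$ points, where $k=d_z+K+2p\le(2+4C_1)d_z$. The norm of $\mathcal W$ is at most twice its largest absolute value on this product. A union bound gives
$$
\mathbb P\big(\|\mathcal W\|>8\sqrt{k/d_z}\big)\le2\cdot17^ke^{-8k}<0.01 .
$$

On these events, the form $\mathcal B$ built in the same way from the $B_{ij}$ has norm at most $\|\Theta\|+\kappa\|\mathcal W\|$. This is at most an absolute constant times $1+\kappa$. The map $Q\circ S$ is bounded by $9\|\mathcal B\|$ and is $6\|\mathcal B\|$-Lipschitz, which gives the second item. Finally,
$$
H(w,s)=U_0(w)-\mathcal B\big(S(z),\Gamma,S(s),S(s)\big).
$$
The third item follows from Fact 1 and the Hessian bound for $U_0$ in Appendix A.4. ∎

### A.6 Proof of Lemma 5

Condition on the random seed of the algorithm. Count its output as a query, and add queries until there are exactly $KJ$. Divide them into $K$ consecutive rounds of $J$ queries.

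**A modified run.** For $1\le j\le K$, let $H_j$ be obtained from $H$ by replacing $t_l$ and $q_l$ with $0$ for all $l\ge j$. By (3), $H=H_j$ on the open set
$$
\mathcal O_j=\big\{t_l<\tfrac14\text{ and }q_l<\tfrac12\text{ for all }j\le l\le K\big\}.
$$
Consider the run in which the queries of round $j$ are answered using $H_j$. If all of them lie in $\mathcal O_j$, for every $j$, then this run coincides with the true run and its output has $t_K<\frac14$. It suffices to bound the probability of leaving $\mathcal O_j$ in the modified run.

Let $\mathcal D_j$ consist of all $\omega_l$, $\theta_l$ and $(B_{il})_i$ with $l<j$. In $H_j$, we have $\Gamma_l=0$ for $l>j$. The answers of the earlier rounds are therefore determined by $\mathcal D_j$. An answer of round $j$ at $(w,s)$ is determined by $\mathcal D_j$ and the vectors
$$
B_{ij}S(s),\qquad B_{ij}^TS(s),\qquad1\le i\le d_z. \tag{14}
$$

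**Later directions.** A query of round $j$ is independent of $\omega_l$ for $l\ge j$, and of $\theta_l$ for $l>j$. Since $\|S\|\le3$, Hoeffding's inequality and the Gaussian tail bound give, for these indices,
$$
\mathbb P(t_l\ge\tfrac14)\le e^{-d_a/288},\qquad\mathbb P(q_l\ge\tfrac12)\le e^{-d_z/72}.
$$

**The current direction.** Condition on $\mathcal D_j$. By Gram–Schmidt, choose adaptively orthonormal vectors $v_1,\dots,v_J\in\mathbb R^p$ such that the vector $S(s)$ of the $k$-th query of the round lies in the span of $v_1,\dots,v_k$. This is possible because $J\le p$. After that query, reveal $B_{ij}v_k$ and $B_{ij}^Tv_k$ for all $i$. The revealed data determine (14).

We claim that, given $\theta_j$ and the first $k$ revelations, the compressions of the $W_{ij}$ to $\{v_1,\dots,v_k\}^\perp$ have independent $\mathcal N(0,1/d_z)$ entries. By rotation invariance, this then holds in every orthonormal basis determined by the revealed data.

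The claim is true for $k=0$. Assume it for $k$, and choose such a basis starting with $v_{k+1}$. The components of $B_{ij}v_{k+1}$ and $B_{ij}^Tv_{k+1}$ along $v_1,\dots,v_k$ are already known. The new information is thus the first row and column of each compression of $\Theta_{ij}I+\kappa W_{ij}$. The remaining blocks of the $W_{ij}$ are conditionally independent of these entries, which proves the claim for $k+1$.

This induction also identifies the law of the observations. The diagonal entries revealed at step $k$ form a vector $Y_k$. Given $\theta_j$, these vectors are independent with law $\mathcal N(\theta_j,\kappa^2I/d_z)$. The off-diagonal entries are independent of $\theta_j$ and of the $Y_k$.

After $k$ revelations, the conditional law of $\theta_j$ is therefore Gaussian, with covariance at most $I/d_z$ and mean
$$
\bar\theta=\frac{Y_1+\dots+Y_k}{k+\kappa^2}\sim\mathcal N\Big(0,\frac k{k+\kappa^2}\frac I{d_z}\Big).
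$$
Before any query of the round, $k\le J-1\le\kappa^2/600$. For a standard Gaussian vector $Z\in\mathbb R^{d_z}$, it follows that
$$
\mathbb P(\|\bar\theta\|\ge\tfrac1{12})\le\mathbb P(\|Z\|^2\ge4d_z)\le e^{-d_z/2}.
$$
The query is determined by the revealed data, so
$$
\mathbb P\big(\langle\theta_j-\bar\theta,S(z)\rangle\ge\tfrac14\big)\le e^{-d_z/288}.
$$
Outside these two events, $q_j\le3\|\bar\theta\|+\langle\theta_j-\bar\theta,S(z)\rangle<\frac12$.

**Conclusion.** Each query of round $j$ leaves $\mathcal O_j$ with probability at most $3Ke^{-d_a/288}$. The total failure probability is at most $3K^2Je^{-d_a/288}$. By (4), this is below $0.1$ when $C_*$ is large enough. ∎
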